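\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\RR{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\conv}{\operatorname{conv}}

\title{\bf The Optimal Cost of Safe Self-Tuning Control of Linear Systems\\ with Bounded I.I.D. Disturbances of Unknown Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best long-run cost that a learning controller can reach, at high confidence, on a constrained linear system whose matrices and disturbance law are unknown. The disturbances are i.i.d., zero-mean and nondegenerate, and lie in a known but possibly conservative set. The constraints are convex, and the state starts in a given robustly invariant set with a margin. Let $J_k$ be the optimal steady-state cost of a fully informed controller that must always be able to absorb $k$ disturbances from outside the true support. If the constraints must hold forever with probability $1-\delta$, for every admissible system and law, then the optimal cost of a learner tends to $J_1$ as $\delta\to0$. Over a horizon $T\to\infty$ with $\delta=T^{-r}$, where $r>0$ is not an integer, it tends to $J_{\lceil r\rceil}$. A tube-based algorithm, whose complexity is exponential in the dimension, attains these costs at an explicit polynomial rate. An example shows that all the $J_k$ can differ, and that $J_1$ can be smaller by any factor than the cost of every robust controller that knows the matrices.
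\end{abstract}

\section{Introduction}

Tube-based Model Predictive Control (MPC) \cite{mayne,rakovic} enforces constraints for every disturbance sequence in a prescribed set $\set W$. Its performance is limited by two kinds of ignorance: the system matrices are uncertain, and $\set W$ is usually larger than the set $\set S$ of disturbances that actually occur.

Adaptive MPC addresses the first kind. Tranos, Russo and Proutiere \cite{stt} observed that, when the disturbances are i.i.d., the tube can be built on least-squares confidence sets, even if $\set W$ is conservative. Their algorithm, STT-MPC, is designed to satisfy the constraints at all times with probability $1-\delta$, and to approach the tube MPC that knows the matrices. They ask how much cost must be paid for learning. Their subsequent work \cite{stt2} measures this cost against that same oracle, which is robust to all of $\set W$.

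This leaves the leading term of the cost undetermined. A learner observes the disturbances, so it might also overcome the second kind of ignorance and do much better than the oracle. On the other hand, no finite sample rules out a rare large disturbance, and such a disturbance will eventually occur. It is thus unclear whether the right tube is the one built on $\set W$ or the one built on $\set S$.

In this paper, we show that in general it is neither. The learner must be ready for \emph{one} arbitrary disturbance in $\set W$ among disturbances in $\set S$, and this is enough. The intuition is that after $t$ samples, unseen disturbances may still have probability of order $1/t$. Since $\sum_t1/t=\infty$, they cannot be ignored. Since $\sum_t1/t^2<\infty$, two of them in quick succession can be.

\medskip\noindent
{\bf Contributions.} We work under Assumptions \ref{as:par}--\ref{as:inv} below: i.i.d.\ zero-mean nondegenerate disturbances in $\set W$, convex constraints, and a known robustly invariant set with a margin. We define costs
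\[
J_0\le J_1\le J_2\le\dots\le J_\infty ,
\]
where $J_k$ is optimal among all steady states, generated by linear or nonlinear controllers, from which $k$ disturbances in $\set W\setminus\set S$ can be absorbed. The full-information optimum is $J_0$, and no controller robust to $\set W$ does better than $J_\infty$. Learners must be safe for every admissible system and law. On every instance, we prove the following (Theorem \ref{thm:main}).

(i) If the constraints must hold forever with probability $1-\delta$, the optimal long-run cost is at most $J_1$ for every $\delta>0$, and converges to $J_1$ as $\delta\to0$.

(ii) Over a horizon $T\to\infty$, the optimal average cost converges to
\[
J_k\qquad\text{whenever}\qquad T^{-k}\ll\delta\ll T^{-(k-1)},\qquad k=1,2,\dots
\]
It converges to $J_\infty$ when $\delta$ decays faster than every power of $T$ but subexponentially.

(iii) As $\delta\to0$, the time needed to reach a cost strictly between $J_k$ and $J_{k+1}$, $k\ge1$, is of exact order $\delta^{-1/k}$.

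The upper bounds are attained by a Budgeted Self-tuning Tube (BST) algorithm. In state dimension $d$, its average cost exceeds $J_k$ by $O((\delta^{1/k}T)^{-1/(d+4)})$ at most. The lower bounds hold for all learners, including those that know the matrices.

In the high-confidence limit, the price of learning is therefore $J_1-J_0$ per step. Relative to an oracle that is robust to $\set W$, the learner \emph{gains} at least $J_\infty-J_1$ per step. Section \ref{sec:ex} gives scalar systems for which all the $J_k$ are distinct and $J_\infty/J_1$ is arbitrarily large. For these systems, the customary choice $\delta=1/T^2$ changes the leading term of the cost, and not only logarithmic factors. We do not claim that the exponent $1/(d+4)$ is optimal, and the complexity of BST is exponential in the dimension.

\medskip\noindent
{\bf Notations.} Norms are Euclidean for vectors and spectral for matrices. The closed unit ball is $\set B$, the Minkowski sum is $\oplus$, and $\conv$ denotes the convex hull. For a state--input pair $z=(x,u)$, we write $\Pi z=x$. Maps act on sets elementwise.

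\section{Related Work}

Adaptive tube MPC has been combined with set-membership identification \cite{lorenzen,lu} and with least squares \cite{stt,stt2,lei}. These schemes shrink the parameter set and keep the disturbance set fixed. Regret bounds for constrained linear systems have been obtained against the oracle tube MPC \cite{stt2}, against robustly safe linear controllers \cite{li}, against truncated linear controllers for scalar systems with known disturbance law \cite{schiffer}, and under per-step chance constraints \cite{hutchinson}. Their rates are faster than ours, but they concern a benchmark chosen in advance. We identify the best attainable benchmark when the law is unknown. Informational limits of safe adaptation are also studied in \cite{saligrama}.

The closest works learn the disturbance set. In \cite{bujarbaruah}, the probability of failure is bounded in each iteration of a repeated task. In \cite{gao1,gao2}, the matrices are known, and a conservative $\set W$ is reduced using the scenario approach \cite{calafiore}. The resulting guarantee is that feasibility is preserved from one step to the next with high probability. These works do not determine the optimal cost under safety for all time.

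Protection against a limited number of deviations is an established modelling choice. It appears as the $N-1$ criterion of power systems, as budgeted uncertainty \cite{bertsimas}, in robust Markov decision processes \cite{mannor}, and in the synthesis of controllers resilient to disturbance spikes \cite{dallal,samuel}. Our sets $Z^k$ are of the type used in \cite{dallal,samuel}, and \cite{samuel} also computes such sets on a grid. In these works the nominal model is given, and \cite{mannor} derives a sufficient budget from given deviation probabilities. Our contribution is to show that a specific budget is both necessary and sufficient for learning. The tools we borrow are credited where they are used.

\section{Model, Objective, and Approach}

\subsection{Model and assumptions}

The state $x_t\in\RR^d$ and the input $u_t\in\RR^{d_u}$ obey
\begin{equation}
x_{t+1}=\theta^\star z_t+w_t,\qquad z_t=(x_t,u_t),\qquad\theta^\star=[A^\star\ B^\star].
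\end{equation}

\begin{assumption}[Parameter uncertainty]\label{as:par}
The matrix $\theta^\star$ lies in a known compact set $\Theta_0$.
\end{assumption}

\begin{assumption}[Additive disturbance]\label{as:noise}
A compact convex set $\set W$ and a number $\sigma>0$ are known. The $w_t$ are i.i.d., with an unknown law $\nu$ in the class $\set D$ of zero-mean laws on $\set W$ with covariance $\succ\sigma^2I$. We denote by $\set S$ the support of $\nu$.
\end{assumption}

\begin{assumption}[State and input constraints]\label{as:con}
The constraints are $z_t\in\set C$, where $\set C$ is known, compact and convex.
\end{assumption}

\begin{assumption}[Invariant set]\label{as:inv}
We know a gain $K$, a compact convex set $\set E\ni x_0$ and $\rho\in(0,1]$ such that, with $\Phi([A\ B])=A+BK$,
\[
\Phi(\theta)\set E\oplus\set W\oplus\rho\set B\subset\set E\quad\forall\theta\in\Theta_0,
\qquad
\{(x,Kx):x\in\set E\}\oplus\rho\set B\subset\set C .
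\]
\end{assumption}

Assumption \ref{as:inv} plays the role of initial feasibility in \cite{stt}. There, the terminal cross section of the tube is invariant for $\set W$ enlarged by the excitation, and the origin is interior to $\set C$. A slightly scaled-down copy of that cross section is a valid $\set E$, and it is reached after a fixed number of steps.

\subsection{Objective and benchmarks}

A \emph{learner} is any causal, possibly randomized, measurable control law. Let $\set F_t$ be the $\sigma$-field generated by $z_0,\dots,z_t$, and let $\tau=\inf\{t:z_t\notin\set C\}$. For $T\le\infty$, a learner is \emph{$(T,\delta)$-safe} if $\PP[\tau<T]\le\delta$ for every parameter in $\Theta_0$ and every law in $\set D$. The stage cost is $\ell(z)=x^\top Qx+u^\top Ru$, with $Q,R\succeq0$. For the true instance $(\theta^\star,\nu)$, we wish to determine
\[
J^\star(T,\delta)=\inf_{(T,\delta)\text{-safe}}\ \frac1T\sum_{t<T}\EE\,\ell(z_t),
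\qquad
J^\star(\infty,\delta)=\inf_{(\infty,\delta)\text{-safe}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\EE\,\ell(z_t).
\]

Let $X^{-1}=\RR^d$. For $k\ge0$, let $Z^k$ be the largest set $Z\subset\set C$ such that
\begin{equation}\label{eq:Z}
\theta^\star Z\oplus\set S\subset\Pi Z,\qquad\theta^\star Z\oplus\set W\subset X^{k-1},
\end{equation}
and let $X^k=\Pi Z^k$. Let $Z^\infty$ be the largest $Z\subset\set C$ with $\theta^\star Z\oplus\set W\subset\Pi Z$. These sets exist because the conditions are preserved under unions. From $Z^k$, the constraints can be met forever provided that at most $k$ disturbances fall in $\set W\setminus\set S$.

As in the linear programming approach to average-cost control \cite{hl}, we call a probability measure $\mu$ on $\set C$ a \emph{steady state} if $\theta^\star z+w$ and $\Pi z$ have the same law when $z\sim\mu$ and $w\sim\nu$ are independent. For $0\le k\le\infty$, define
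\begin{equation}\label{eq:J}
J_k=\min\Big\{\int\ell\,d\mu:\ \mu\text{ is a steady state and }\mu(Z^k)=1\Big\}.
\end{equation}

\begin{lemma}\label{lem:basic}
(i) The sets $Z^k$ are compact and convex, and decrease to $Z^\infty$. In particular, \eqref{eq:Z} holds for $Z^k$ with $\conv\set S$ in place of $\set S$.

(ii) Consider horizons $T\to\infty$ and learners with $\PP[\tau<T]\to0$. Every weak limit point of the measures
\[
\mu_T(\cdot)=\frac1T\sum_{t<T}\PP[\tau>t,\ z_t\in\cdot\,]
\]
is a steady state.

(iii) The minimum in \eqref{eq:J} is attained, and $J_k\uparrow J_\infty$. A controller that meets the constraints for all disturbance sequences in $\set W$ satisfies $\liminf_T\frac1T\sum_{t<T}\EE\,\ell(z_t)\ge J_\infty$.
\end{lemma}

\begin{proof}
(i) If $X^{k-1}$ is closed and convex, then \eqref{eq:Z} passes from $Z$ to its closed convex hull. By maximality and induction, $Z^k$ is compact and convex. Maximality and induction also give $Z^\infty\subset Z^{k+1}\subset Z^k$. By compactness, $\Pi\bigcap_kZ^k=\bigcap_kX^k$. Hence $\bigcap_kZ^k$ satisfies the condition defining $Z^\infty$, and equals $Z^\infty$.

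(ii) The measure $\mu_T$ lives on the compact set $\set C$, and its mass tends to one. For bounded continuous $f$, telescoping gives
\[
\iint\big(f(\theta^\star z+w)-f(\Pi z)\big)\,\nu(dw)\,\mu_T(dz)=\frac1T\EE\big[f(x_{\min(\tau,T)})-f(x_0)\big]\to0 .
\]

(iii) The set of all pairs that such a controller can generate satisfies the condition defining $Z^\infty$, so the last claim follows from (ii). Since $u=Kx$ is such a controller, some steady state is carried by $Z^\infty$. Steady states form a weakly compact set and $Z^k$ is closed, so the minima are attained. Any limit point of the minimizers is carried by $\bigcap_kZ^k$, whence $J_k\uparrow J_\infty$.
\end{proof}

\subsection{General approach}

BST has two parameters, a budget $k\in\{1,2,\dots,\infty\}$ and a confidence $\delta\in(0,1)$. It works in epochs of doubling length, each divided into blocks. In a block, a planner produces a nominal trajectory for the estimated model, and keeps the ability to absorb $k$ disturbances unlike those of the previous epoch. The true state follows this trajectory inside a tube. The tube equals $\set E$ at both ends of the block and is thin in between, so the budget can be renewed in every block at little cost.

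\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Budget $k$; confidence $\delta$}
During epoch $0$, apply $u_t=Kx_t+\zeta_t$\;
\For{epoch $j=1,2,\dots$}{
Compute $\hat\theta$ and the residuals of epoch $j-1$ using \eqref{eq:lse}\;
Compute the sets $\hat Z^b$ and the functions $V_i$ using \eqref{eq:Zhat} and \eqref{eq:dp}\;
\For{each block of the epoch}{
Set $b\gets k$ and $\bar z_0\gets\arg\min V_0$\;
\For{$i=0,\dots,N-1$}{
Apply the input \eqref{eq:input} and observe the next state\;
Choose $\bar z_{i+1}$ and update $b$ as in Section \ref{sec:plan}\;
}}}
\caption{BST}
\end{algorithm}

\section{Budgeted Self-Tuning Tubes}

A \emph{constant} is a positive number that depends only on $k$ and on the known data $\Theta_0,\set W,\sigma,\set C,K,\set E,\rho,Q,R$. The letter $c$ denotes constants that may change from line to line. Let
\[
\Lambda=\delta^{-1/k}\ \text{ if }k<\infty,\qquad\Lambda=\log(e/\delta)\ \text{ if }k=\infty,\qquad\alpha=\max\Big(1,\max_{\theta\in\Theta_0}\norm\theta\Big).
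\]
Let $n_0$ be the smallest power of two that is at least $m_0\Lambda$, where the constant $m_0\ge3$ is fixed in Section \ref{sec:est}. Epoch $j\ge0$ has length $n_j=2^jn_0$, and we set
\[
\epsilon_j=(\Lambda/n_j)^{1/(d+4)},\qquad h_j=\frac{\rho\,\epsilon_j}{26\alpha}.
\]
The block length $N_j$ is the power of two in $[1/\epsilon_j,2/\epsilon_j)$; it divides $n_j$. We drop the index $j$ when the epoch is fixed.

\subsection{Least squares and persistent excitation}

All inputs have the form $u_t=Kx_t+v_t+\zeta_t$. The excitation $\zeta_t$ is drawn independently and uniformly from $\{\pm h/\sqrt{d_u}\}^{d_u}$, so that $\norm{\zeta_t}=h$. The term $v_t$ equals $\bar u-K\bar x$ times a number in $[0,1]$, for some $(\bar x,\bar u)\in\set C\oplus\set B$.

Assumption \ref{as:inv} implies $\Phi(\theta)(\set E-\set E)\oplus2\rho\set B\subset\set E-\set E$, where $\set E-\set E$ is the set of differences. Thus the matrices $\Phi(\theta)$ are uniform contractions for the norm with unit ball $\set E-\set E$. Since $v_t$, $\zeta_t$ and $w_t$ are bounded, there is a constant $D$ such that $\norm{z_t}\le D$ for all $t$, whether or not the estimates are correct. We take $D$ large enough that $\set C\oplus\set B\subset D\set B$, and we let $\bar\ell=\max_{D\set B}\ell$.

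In epoch $j\ge1$, the index $s$ always ranges over the $n/2$ times of epoch $j-1$. The regularized Least Squares Estimator (LSE) and its residuals are
\begin{equation}\label{eq:lse}
\hat\theta=\Big(\sum_sx_{s+1}z_s^\top\Big)G^{-1},\qquad G=I+\sum_sz_sz_s^\top,\qquad\hat w_t=x_{t+1}-\hat\theta z_t .
\end{equation}
The same $\hat\theta$ is used for the residuals of epochs $j-1$ and $j$. We set $\hat{\set S}=\conv\{\hat w_s\}$ if $k<\infty$, and $\hat{\set S}=\set W$ if $k=\infty$.

\subsection{The tube}

Let $\gamma=4D/(4D+\rho)$, and $\lambda_i=\max(\epsilon,\gamma^i,\gamma^{N-i})$ for $i=0,\dots,N$. Then
\begin{equation}\label{eq:lambda}
\lambda_0=\lambda_N=1,\qquad\lambda_{i+1}/\lambda_i\in[\gamma,1/\gamma],\qquad\sum_{i<N}\lambda_i\le cN\epsilon .
\end{equation}
Suppose that time $t$ is step $i$ of a block, with nominal pair $\bar z_i=(\bar x_i,\bar u_i)$. The tube cross section is the homothetic set $(1-\lambda_i)\bar x_i+\lambda_i\set E$ (see \cite{rakovic}), and the input is
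\begin{equation}\label{eq:input}
u_t=Kx_t+(1-\lambda_i)(\bar u_i-K\bar x_i)+\zeta_t .
\end{equation}

\begin{lemma}\label{lem:tube}
Let $\bar z=(\bar x,\bar u)$ and $\bar z'=(\bar x',\bar u')$ lie in $\set C\oplus h\set B$. Let $\lambda,\lambda'\in[\epsilon,1]$ with $\lambda'/\lambda\in[\gamma,1/\gamma]$. Let $z=(x,u)$, where $x\in(1-\lambda)\bar x+\lambda\set E$ and $u=Kx+(1-\lambda)(\bar u-K\bar x)+\zeta$ with $\norm\zeta\le h$. Then:

(i) $z\in\set C$ and $\norm{z-\bar z}\le c\lambda$;

(ii) if $w\in\set W$ and $\norm{\bar x'-\theta^\star\bar z-w}\le12h$, then $\theta^\star z+w\in(1-\lambda')\bar x'+\lambda'\set E$.
\end{lemma}

\begin{proof}
Write $x=(1-\lambda)\bar x+\lambda e$ with $e\in\set E$. Then $z=(1-\lambda)\bar z+\lambda(e,Ke)+(0,\zeta)$. Since $2h\le\lambda\rho$, we have $z\in(1-\lambda)\set C\oplus\lambda((e,Ke)+\rho\set B)\subset\set C$. Also $\norm{z-\bar z}\le2D\lambda+h$. This proves (i).

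Let $f=\Phi(\theta^\star)e+w$, so that $f+\rho\set B\subset\set E$, and let $r=\bar x'-\theta^\star\bar z-w$. Then
\[
\theta^\star z+w=(1-\lambda')\bar x'+\lambda'f+\big\{(\lambda'-\lambda)(\bar x'-f)-(1-\lambda)r+B^\star\zeta\big\}.
\]
The term in braces has norm at most $2D(1/\gamma-1)\lambda'+13\alpha h=\rho\lambda'/2+\rho\epsilon/2\le\rho\lambda'$. This proves (ii).
\end{proof}

\begin{remark}
The lemma justifies calling $J_0$ the full-information optimum. A controller that knows $(\theta^\star,\nu)$ can drive a stationary nominal trajectory with the true disturbances, and follow it with $\lambda_t=\max(\epsilon,\gamma^t)$. It is almost surely safe, with long-run cost at most $J_0+c\epsilon$. Conversely, the support of any steady state satisfies \eqref{eq:Z} for $k=0$. By Lemma \ref{lem:basic}(ii), no almost surely safe controller does better than $J_0$.
\end{remark}

\subsection{The planning problem}\label{sec:plan}

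Let $[\cdot]$ round each coordinate to the nearest multiple of $h/(\alpha\sqrt{d+d_u})$. It commutes with $\Pi$ and moves a point by at most $h/\alpha$. If $k<\infty$, then for $b=0,\dots,k$ we let $\hat Z^b$ be the largest subset $Z$ of the finite set $[\set C]$ such that
\begin{equation}\label{eq:Zhat}
\hat\theta Z\oplus[\hat{\set S}]\subset\Pi Z\oplus5h\set B,\qquad\hat\theta Z\oplus[\set W]\subset\Pi\hat Z^{b-1}\oplus5h\set B .
\end{equation}
The second inclusion is omitted for $b=0$. If $k=\infty$, there is a single set $\hat Z^\infty$, defined by the first inclusion alone. These sets are computed by deleting points until the inclusions hold. On $\hat Z^k$, define $V_N=0$ and
\begin{equation}\label{eq:dp}
V_i(z)=\ell(z)+\frac2n\sum_sM_{i+1}(\hat\theta z+\hat w_s,7h),\qquad
M_i(y,r)=\min\{V_i(z'):z'\in\hat Z^k,\ \norm{\Pi z'-y}\le r\},
\end{equation}
with $\min\emptyset=+\infty$. The tolerances make this model optimistic, and the tube absorbs the resulting errors.

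A block starts with budget $b=k$ and with a minimizer $\bar z_0$ of $V_0$. After step $i$, played at time $t$, the planner forms $y=\hat\theta\bar z_i+\hat w_t$ and proceeds as follows. Ties are broken by a fixed rule.
\begin{itemize}
\item If some $z'\in\hat Z^b$ satisfies $\norm{\Pi z'-y}\le10h$, it takes such a point as $\bar z_{i+1}$. When $b=k$, it takes one that minimizes $V_{i+1}$.
\item Otherwise, it takes such a point in $\hat Z^{b-1}$ and decreases $b$ by one.
\item If neither is possible, or if $\hat Z^k$ is empty, the planner \emph{stops}, and $v_t=0$ for the rest of the block.
\end{itemize}
The grid $[\set C]$ has at most $c\,\epsilon^{-(d+d_u)}$ points. For fixed dimensions, and given $[\set C]$ and $[\set W]$, the work per epoch is polynomial in $n$.

\section{Analysis}

We first study the estimates, then prove that BST is recursively feasible and bound its cost. We then establish the lower bound and deduce the optimal cost. Assumptions \ref{as:par}--\ref{as:inv} are in force throughout.

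\subsection{Performance of the estimators}\label{sec:est}

Fix an epoch $j\ge1$. A disturbance $w_t$ of this epoch is an \emph{outlier} if its distance to $\conv\{w_s\}$ exceeds $h$.

\begin{theorem}\label{thm:est}
If the constant $m_0$ is large enough, each of the following fails with probability at most $\delta\epsilon$.

(a) $\norm{\hat\theta-\theta^\star}\le h/D$.

(b) Given the data of epoch $j-1$, a variable $w\sim\nu$ can be coupled with a uniform index $s$ so that $\norm{w-w_s}>h$ has probability at most $c\epsilon^2$.

(c) If $k<\infty$, every block of epoch $j$ contains at most $k$ outliers.
\end{theorem}

\begin{proof}
We first note that for any given constant $c$, if $m_0$ is large enough,
\begin{equation}\label{eq:small}
c\,n^c\exp(-n\epsilon^4/c)\le\delta\epsilon .
\end{equation}
Indeed, let $g=n\epsilon^4=\Lambda(n/\Lambda)^{d/(d+4)}$. Then $n\le g^5$, $1/\epsilon\le g$ and $g\ge m_0^{1/5}\Lambda$. Moreover, $\Lambda$ is at least a constant times $\log(e/\delta)$. For large $m_0$ we thus have $cg^{5c+1}e^{-g/2c}\le1$ and $e^{-g/2c}\le\delta$, which give \eqref{eq:small}.

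(a) Let $(\xi,\eta)$ be a unit vector and $s\ge1$. The excitation $\zeta_s$ has norm at least $h$, and $w_{s-1}$ has covariance at least $\sigma^2I$. Using each fact in turn,
\[
\EE\big[(\xi^\top x_s+\eta^\top u_s)^2\mid\set F_{s-1}\big]\ge\max\Big(\frac{h^2\norm\eta^2}{d_u},\ \frac{\sigma^2\norm\xi^2}2-D^2\norm\eta^2\Big)\ge\frac{\epsilon^2}c .
\]
We apply the Azuma--Hoeffding inequality to each entry of $\sum_s(z_sz_s^\top-\EE[z_sz_s^\top\mid\set F_{s-1}])$, omitting $s=0$. It shows that $\lambda_{\min}(G)\ge n\epsilon^2/c$, except with probability $c\exp(-n\epsilon^4/c)$.

Next, let $\set W\subset r\set B$. The self-normalized inequality \cite[Theorem 1]{abbasi} states that for each coordinate $l$, with probability at least $1-p$,
\[
\Big\lVert G^{-1/2}\sum_sz_s(w_s)_l\Big\rVert^2\le r^2\log\big(\det G/p^2\big).
\]
Here $\det G\le cn^c$. Hence, for any constant $c_0$, we have $\norm{G^{-1/2}\sum_sz_sw_s^\top}\le c_0\sqrt n\,\epsilon^2$, except with a probability of the form appearing in \eqref{eq:small}. Since $\hat\theta-\theta^\star=(\sum_sw_sz_s^\top-\theta^\star)G^{-1}$ and $G\succeq I$, these two bounds give
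\[
\norm{\hat\theta-\theta^\star}\le\frac{c_0\sqrt n\,\epsilon^2+\alpha}{\sqrt{\lambda_{\min}(G)}}\le c\,\epsilon\,\big(c_0+\alpha g^{-1/2}\big),
\]
where $c$ does not depend on $c_0$. This is at most $h/D$ when $c_0$ is small and $m_0$ is large.

(b) Partition $\set W$ into at most $c\epsilon^{-d}$ Borel cells of diameter at most $h$. Consider the total variation distance between the true and empirical distributions of the cell. By the Cauchy--Schwarz inequality, its mean is at most $c\sqrt{\epsilon^{-d}/n}\le c\epsilon^2$. By McDiarmid's inequality, it exceeds its mean by $\epsilon^2$ with probability at most $\exp(-n\epsilon^4)$. A maximal coupling of the cells gives (b).

(c) We use Dudley's construction \cite{dudley}, in the nearest-neighbor form used for coresets \cite{chan}. Let $a_1,\dots,a_H$ be a $\sqrt h$-net of the sphere of radius $r+1$, with $H\le c\epsilon^{-(d-1)/2}$. We claim that every outlier $w$ is strictly closer to some $a_i$ than all the $w_s$ are.

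Indeed, there is a unit vector $e$ with $e^\top(w-w_s)>h$ for all $s$. Let $a=w+\beta e$ be on the sphere, with $\beta\ge1$, and choose $a_i$ with $\norm{a-a_i}^2\le h$. Then, for all $s$,
\[
\norm{w_s-a_i}^2-\norm{w-a_i}^2=\norm{w_s-w}^2+2\beta e^\top(w-w_s)+2(w_s-w)^\top(a-a_i)\ge2h-\norm{a-a_i}^2>0 .
\]

Let $q_i=\nu\{w:\norm{w-a_i}<\min_s\norm{w_s-a_i}\}$. Given the past, the disturbances of epoch $j$ are outliers independently, each with the same probability $q\le\sum_iq_i$. Now $\EE\,q_i^{k+1}$ is the probability that $k+1$ fresh samples are all strictly closer to $a_i$ than the $n/2$ old ones. By exchangeability,
\[
\EE\,q_i^{k+1}\le\binom{n/2+k+1}{k+1}^{-1}\le c\,n^{-(k+1)} .
\]
Minkowski's inequality gives $\EE\,q^{k+1}\le c(H/n)^{k+1}$. The probability that some block contains $k+1$ outliers is therefore at most
\[
\frac nN\binom N{k+1}\EE\,q^{k+1}\le c\,\frac{N^kH^{k+1}}{n^k}\le c\Big(\frac{\epsilon^{-d}}n\Big)^k=c\,\delta\,\epsilon^{4k},
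\]
where we used $(k+1)/2\le k$. Since $\epsilon\le m_0^{-1/(d+4)}$, this is at most $\delta\epsilon$ for large $m_0$.
\end{proof}

We now fix $m_0$ so large that Theorem \ref{thm:est} holds, that \eqref{eq:small} covers its one further use in Theorem \ref{thm:upper}, and that $\sum_{j\ge1}\epsilon_j\le1/4$. Let $\set G$ be the event that (a), (b) and (c) hold in all epochs. Then $\PP[\set G]\ge1-3\delta/4$. We will repeatedly use that, under (a),
\begin{equation}\label{eq:err}
\norm{\hat w_t-w_t}\le h\ \text{ in epochs }j-1\text{ and }j,\qquad\norm{\hat\theta[z]-\theta^\star z}\le2h\ \text{ for }z\in\set C .
\end{equation}

\subsection{Recursive feasibility}

\begin{theorem}\label{thm:feas}
(i) Under (a), $[Z^b]\subset\hat Z^b$ for each of the sets defined in \eqref{eq:Zhat}, and $0\le V_i\le(N-i)\bar\ell$.

(ii) Under $\set G$, the planner never stops, and $z_t\in\set C$ for all $t$. If $t$ is step $i$ of a block, then $\norm{z_t-\bar z_i}\le c\lambda_i$.
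\end{theorem}

\begin{proof}
(i) Let $k<\infty$. We check by induction on $b$ that $[Z^b]$ satisfies \eqref{eq:Zhat}. Take $z\in Z^b$ and $\hat w\in[\hat{\set S}]$. By \eqref{eq:err}, some $w\in\conv\set S$ is within $2h$ of $\hat w$. By Lemma \ref{lem:basic}(i), $\theta^\star z+w=\Pi z'$ for some $z'\in Z^b$. Hence
\[
\norm{\hat\theta[z]+\hat w-\Pi[z']}\le2h+2h+h=5h .
\]
The same computation with $\hat w\in[\set W]$, $w\in\set W$ and $z'\in Z^{b-1}$ gives the second inclusion. With $z,z'\in Z^\infty$, it settles the case $k=\infty$. Finally, each $\hat w_s$ is within $2h$ of $[\hat{\set S}]$. By \eqref{eq:Zhat}, the minima defining $V_i$ are over nonempty sets, and the bound on $V_i$ follows.

(ii) By (i), $\hat Z^k$ is nonempty. Suppose that $\bar z_i\in\hat Z^b$. If $w_t$ is not an outlier, or if $k=\infty$, then $\hat w_t$ is within $4h$ of $[\hat{\set S}]$. Hence $y$ is within $9h$ of $\Pi\hat Z^b$, and the budget is kept. In every case $\hat w_t$ is within $2h$ of $[\set W]$, so for finite $b\ge1$ the point $y$ is within $7h$ of $\Pi\hat Z^{b-1}$. Thus only outliers consume budget, one unit at most each, and by (c) the planner does not stop. At every step,
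\[
\norm{\bar x_{i+1}-\theta^\star\bar z_i-w_t}\le10h+\norm{(\hat\theta-\theta^\star)\bar z_i}+\norm{\hat w_t-w_t}\le12h .
\]
In epoch $0$, Assumption \ref{as:inv} keeps $x_t$ in $\set E$ and $z_t$ in $\set C$. If a block starts in $\set E$, then by \eqref{eq:lambda}, Lemma \ref{lem:tube} applies at each of its steps, and the block ends in $\set E$. We conclude by induction over the blocks.
\end{proof}

\subsection{Cost of the algorithm}

\begin{theorem}\label{thm:upper}
Let $k\in\{1,2,\dots,\infty\}$. There is a constant $c$ such that for all $\delta\in(0,1)$, $\theta^\star\in\Theta_0$ and $\nu\in\set D$, the following holds under BST with probability at least $1-\delta$: $z_t\in\set C$ for all $t$, and
\[
\frac1T\sum_{t<T}\ell(z_t)\le J_k+c\,\Big(\frac\Lambda T\Big)^{1/(d+4)}\qquad\text{for all }T\ge1 .
\]
\end{theorem}

\begin{proof}
Fix an epoch $j\ge1$, and condition on a past for which (a) and (b) hold.

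\emph{Value of the plan.} Let $\mu$ attain $J_k$. Draw $z\sim\mu$ and, independently, the coupled pair $(w,s)$ of (b). Draw $z'$ from the conditional law of $\mu$ given $\Pi z'=\theta^\star z+w$. Since $\mu$ is a steady state, $z'\sim\mu$. By Theorem \ref{thm:feas}(i), $[z]$ and $[z']$ lie in $\hat Z^k$. When $\norm{w-w_s}\le h$, \eqref{eq:err} gives $\norm{\hat\theta[z]+\hat w_s-\Pi[z']}\le5h$, so that
\[
M_{i+1}(\hat\theta[z]+\hat w_s,7h)\le V_{i+1}([z']) .
\]
Otherwise, the left-hand side is at most $N\bar\ell$. Since $\ell$ is Lipschitz on $D\set B$,
\[
\EE\,V_i([z])\le J_k+ch+\EE\,V_{i+1}([z'])+c\epsilon^2N\bar\ell .
\]
Summing over $i$ and using $N\le2/\epsilon$, we obtain
\begin{equation}\label{eq:V0}
\min V_0\le N(J_k+c\epsilon).
\end{equation}

\emph{Cost of the nominal trajectory.} In a block, let $\Psi_i=V_i(\bar z_i)$ as long as the budget equals $k$, and $\Psi_i=(N-i)\bar\ell$ afterwards. Under (a), the planner can stop only after the budget has dropped; after a stop, we read $\ell(\bar z_i)$ as zero. We claim that, if $t$ is step $i$,
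\begin{equation}\label{eq:drift}
\ell(\bar z_i)+\EE[\Psi_{i+1}\mid\set F_t]\le\Psi_i+c\epsilon .
\end{equation}
This is clear if the budget is below $k$. Otherwise, couple $w_t$ with an index $s$ as in (b). If $\norm{w_t-w_s}\le h$, then $\norm{\hat w_t-\hat w_s}\le3h$. In that case the budget is kept, and
\[
\Psi_{i+1}=M_{i+1}(\hat\theta\bar z_i+\hat w_t,10h)\le M_{i+1}(\hat\theta\bar z_i+\hat w_s,7h).
\]
The other case has probability at most $c\epsilon^2$, and $\Psi_{i+1}\le N\bar\ell$ always. Averaging and using \eqref{eq:dp} gives \eqref{eq:drift}.

The variables $\Psi_{i+1}-\EE[\Psi_{i+1}\mid\set F_t]$ form a martingale difference sequence along the epoch, bounded by $N\bar\ell\le c/\epsilon$. By the maximal Azuma--Hoeffding inequality and \eqref{eq:small}, all its partial sums are at most $n\epsilon$, except with probability $\exp(-n\epsilon^4/c)\le\delta\epsilon$. Now sum \eqref{eq:drift}, using $\Psi_0=\min V_0$, $\Psi_N=0$ and \eqref{eq:V0}. For every $l$, the nominal cost of the first $l$ blocks is at most $lNJ_k+cn\epsilon$.

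\emph{True cost.} With probability at least $1-\delta$, the event $\set G$ occurs and the preceding bound holds in all epochs. By Theorem \ref{thm:feas}(ii) and \eqref{eq:lambda}, the true cost of a block then exceeds its nominal cost by at most $cN\epsilon$. An unfinished block costs at most $N\bar\ell\le cn\epsilon$. Hence the sum of $\ell(z_t)-J_k$ over any initial segment of epoch $j$ is at most $cn_j\epsilon_j$. This also holds for $j=0$, because $\epsilon_0\ge(2m_0)^{-1/(d+4)}$.

If $T\le n_0$, the theorem follows from $\ell\le\bar\ell$ and $n_0\le2m_0\Lambda$. Otherwise, every epoch that starts before $T$ has $n_j\le2T$. The geometric sum of $n_j\epsilon_j$ over these epochs is at most $cT(\Lambda/T)^{1/(d+4)}$.
\end{proof}

\subsection{Lower bound}

We contaminate $\nu$ by a component too rare to be detected, in the spirit of \cite{bahadur}. Fix a law $\nu^\circ$ with support $\set W$. Let $\nu_p=(1-p)\nu+p\nu^\circ$, and write $\PP_p$ for probabilities under $(\theta^\star,\nu_p)$.

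We can choose $\nu^\circ\in\set D$, and then $\nu_p\in\set D$ for all $p\in[0,1]$. Indeed, Assumption \ref{as:noise} implies that the origin is interior to $\set W$. Mixing the uniform law on $\set W$ with a suitable point mass makes its mean zero. Mixing the result with $\nu$, with a weight close to one on $\nu$, gives the covariance condition.

We say that $z\in\RR^{d+d_u}$ is \emph{$k$-exposed} if there are an open set $U\ni z$, an integer $L\ge0$ and $\kappa>0$ such that, for every learner, every $t$ and every $p\in(0,1/2]$,
\begin{equation}\label{eq:exposed}
\PP_p\big[z_{t'}\notin\set C\text{ for some }t'\in\{t,\dots,t+L\}\mid\set F_t\big]\ge\kappa\,p^k\qquad\text{a.s. on }\{z_t\in U\}.
\end{equation}

\begin{lemma}\label{lem:exposed}
For $0\le k<\infty$, every $z\notin Z^k$ is $k$-exposed.
\end{lemma}

\begin{proof}
Let $Y^k$ be the set of points that are not $k$-exposed. Since $\set C$ is closed, $Y^k\subset\set C$.

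We first show that if $x\notin\Pi Y^k$, then a bound of the form \eqref{eq:exposed} holds on $\{x_t\in O\}$ for some open $O\ni x$. Let $\set U$ be the projection of $\set C$ on the inputs. Every point of the compact set $\{x\}\times\set U$ is $k$-exposed. Finitely many of the corresponding open sets cover it, and their union contains $O\times\set U$ for some open $O\ni x$. An input outside $\set U$ violates the constraints at once. It remains to take the largest $L$ and the smallest $\kappa$, which we may assume to be at most one.

Now let $z\in Y^k$ and $w\in\set S$, and suppose that $\theta^\star z+w\notin\Pi Y^k$. Take $O$ as above, and open sets $U\ni z$ and $O'\ni w$ with $\theta^\star U\oplus O'\subset O$. On $\{z_t\in U\}$, the next state lies in $O$ with conditional probability at least $\nu_p(O')\ge\nu(O')/2>0$. Thus $z$ is $k$-exposed, a contradiction.

Similarly, let $k\ge1$, $z\in Y^k$ and $w\in\set W$, and suppose that $\theta^\star z+w\notin\Pi Y^{k-1}$. The next state now lies in $O$ with conditional probability at least $p\,\nu^\circ(O')$, where $\nu^\circ(O')>0$. From there, a violation has probability at least $\kappa p^{k-1}$. Again $z$ is $k$-exposed, a contradiction.

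We have shown that $\theta^\star Y^k\oplus\set S\subset\Pi Y^k$ and, for $k\ge1$, that $\theta^\star Y^k\oplus\set W\subset\Pi Y^{k-1}$. By induction and the maximality of $Z^k$, we get $Y^k\subset Z^k$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $1\le k<\infty$. Consider any sequence of horizons $T\to\infty$ and numbers $\delta_T$ with $T^{k-1}\delta_T\to0$. For each $T$, take a learner such that $\PP_p[\tau<T]\le\delta_T$ for both $p=0$ and $p=1/T$. Then, under $(\theta^\star,\nu)$,
\[
\liminf_{T\to\infty}\ \frac1T\,\EE\sum_{t<\min(\tau,T)}\ell(z_t)\ge J_k .
\]
\end{theorem}

\begin{proof}
Let $z\notin Z^k$, and take $U,L,\kappa$ from Lemma \ref{lem:exposed}. Set $p=1/T$, with $T\ge2$. Since $\{\tau>t\}\in\set F_t$, \eqref{eq:exposed} gives
\[
\kappa T^{-k}\sum_{t<T-L}\PP_p[\tau>t,\ z_t\in U]\le\sum_{t<T-L}\PP_p[t<\tau\le t+L]\le L\,\delta_T .
\]
As measures, $\nu_p\ge(1-p)\nu$. Hence $\PP_p\ge(1-1/T)^T\,\PP_0\ge\PP_0/4$ on $\set F_T$. With $\mu_T$ defined under $\PP_0$ as in Lemma \ref{lem:basic}, we obtain
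\[
\mu_T(U)\le\frac{4L}\kappa\,T^{k-1}\delta_T+\frac LT\to0 .
\]
Since $U$ is open, every weak limit point $\mu$ of $(\mu_T)$ satisfies $\mu(U)=0$. As $z\notin Z^k$ was arbitrary, $\mu$ is carried by $Z^k$. It is a steady state by Lemma \ref{lem:basic}(ii), so $\int\ell\,d\mu\ge J_k$. The average in the statement equals $\int\ell\,d\mu_T$, and the result follows by weak compactness.
\end{proof}

Theorem \ref{thm:lower} allows the learner to know $\theta^\star$. It also applies when $\set D$ is replaced by any convex class that contains $\nu$ and a law with support $\set W$. An example is the class of zero-mean laws on a ball whose covariance is a multiple of the identity.

\subsection{The optimal cost}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:par}--\ref{as:inv}, the following hold for every $\theta^\star\in\Theta_0$ and $\nu\in\set D$.

(i) $J^\star(\infty,\delta)\le J_1$ for every $\delta\in(0,1)$, and $\lim_{\delta\to0}J^\star(\infty,\delta)=J_1$.

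(ii) Let $1\le k<\infty$. If $T^{k-1}\delta_T\to0$ and $T^k\delta_T\to\infty$, then $J^\star(T,\delta_T)\to J_k$. If $T^k\delta_T\to0$ for every $k$ and $\log(1/\delta_T)=o(T)$, then $J^\star(T,\delta_T)\to J_\infty$.

(iii) Let $1\le k<\infty$ and $J_k<J<J_{k+1}$. Let $T(\delta)$ be the smallest $T_0$ such that $J^\star(T,\delta)\le J$ for all $T\ge T_0$. Then $\delta^{1/k}T(\delta)$ stays bounded away from $0$ and $\infty$ as $\delta\to0$.
\end{theorem}

\begin{proof}
BST is $(\infty,\delta)$-safe, and its stage cost never exceeds $\bar\ell$. By Theorem \ref{thm:upper}, its expected average cost up to time $T$ is at most
\begin{equation}\label{eq:exp}
J_k+c(\Lambda/T)^{1/(d+4)}+\bar\ell\,\delta .
\end{equation}

(i) Run BST with $k=1$ and any confidence $\delta'\le\delta$. Then \eqref{eq:exp} gives $J^\star(\infty,\delta)\le J_1+\bar\ell\delta'$, and we let $\delta'\to0$. Conversely, suppose that $J^\star(\infty,\delta_i)<J'<J_1$ along a sequence $\delta_i\to0$. Then there are horizons $T_i\uparrow\infty$ and $(T_i,\delta_i)$-safe learners with expected average cost below $J'$. This contradicts Theorem \ref{thm:lower} with $k=1$.

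(ii) In both cases $\Lambda/T\to0$ and $\delta_T\to0$, where the second case uses the budget $\infty$. So \eqref{eq:exp} gives the upper bound. Theorem \ref{thm:lower} gives the lower bound; in the second case, we apply it for every $k$ and use $J_k\uparrow J_\infty$.

(iii) The upper bound follows from \eqref{eq:exp}. Suppose that $\delta_i^{1/k}T(\delta_i)\to0$ along a sequence $\delta_i\to0$. Let $T_i=\max(T(\delta_i),\lceil\delta_i^{-1/2k}\rceil)$. Then $T_i\to\infty$, $T_i^k\delta_i\to0$ and $J^\star(T_i,\delta_i)\le J<J_{k+1}$. This contradicts Theorem \ref{thm:lower} applied with $k+1$.
\end{proof}

\section{An Example}\label{sec:ex}

We illustrate the gaps between the $J_k$ on a scalar system. Let $a>1$ and $0<\beta<1/(a+1)$, and consider
\[
x_{t+1}=ax_t+u_t+w_t,\qquad w_t\text{ uniform on }\{-1,1\},\qquad\ell(x,u)=u^2 .
\]
The known disturbance bound is $\set W=[-\omega,\omega]$ with $\omega=1+1/a$, so it is conservative by a factor less than two. The constraints are $|u|\le u_{\max}=a+1+(a-1)\beta$ and $|x|\le u_{\max}/(a-1)$. Since $u_{\max}>a\omega$, our assumptions hold with $\sigma<1$, $K=-a$, $\set E=[-\omega-2\rho,\omega+2\rho]$, a small $\rho$, and a small neighborhood $\Theta_0$ of $[a\ 1]$.

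\begin{proposition}
In this example, $a^2-1=J_0<J_1<J_2<\dots<J_\infty$, and
\[
J_k\le a^2-1+(1-a^{-k})^2,\qquad J_\infty\ge a^2-1+\big(1-(a+1)\beta\big)^2 .
\]
\end{proposition}

\begin{proof}
Write $y=ax+u$, and let $r_0=\beta+1/(a-1)$. If $\bar x=\max_{x\in X^0}|x|$, then \eqref{eq:Z} forces $a\bar x-u_{\max}+1\le\bar x$. Hence $\bar x\le r_0+1$, and $|y|\le r_0$ on $Z^0$. For $0\le r\le r_0$, the set $\{z\in\set C:|y|\le r\}$ projects onto $\{|x|\le(r+u_{\max})/a\}$, and it satisfies the first inclusion of \eqref{eq:Z}. The second inclusion then gives
\[
Z^k=\{z\in\set C:|y|\le r_k\},\qquad r_k=\frac{r_{k-1}+u_{\max}}a-\omega=\beta+\frac{a^{-k}}{a-1},\qquad r_\infty=\beta .
\]

We have $u^2=(a^2-1)(x^2-y^2)+(ay-x)^2$, and $\EE x^2=\EE y^2+1$ in a steady state. Extend each steady state to a two-sided stationary process, with $x_t=y_{t-1}+w_{t-1}$. Then $J_k=a^2-1+\Delta_k$, where $\Delta_k$ is the minimum of $\EE(ay_t-y_{t-1}-w_{t-1})^2$ over such processes in $Z^k$.

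The only bounded process for which this quantity vanishes is $y_t^\star=\sum_{i\ge1}a^{-i}w_{t-i}$. The essential supremum of $|y_t^\star|$ is $1/(a-1)$, and the corresponding input is bounded by $a+1$. Since $r_1<1/(a-1)\le r_0$, we get $\Delta_0=0<\Delta_1$. Next, take an optimal process $y$ for $Z^{k+1}$. For small $\eta>0$, the process $(1-\eta)y+\eta y^\star$ lies in $Z^k$, so $\Delta_k\le(1-\eta)^2\Delta_{k+1}<\Delta_{k+1}$.

The process $a^{-k}y^\star$ is a convex combination of $y^\star$ and of the admissible process $y=0$. It lies in $Z^k$ and gives $\Delta_k\le(1-a^{-k})^2$. Finally, $|ay_t-y_{t-1}-w_{t-1}|\ge1-(a+1)\beta$ on $Z^\infty$.
\end{proof}

For $a=1.01$ and $\beta=0.01$, we obtain $J_1\le0.0202$ and $J_\infty\ge0.98$. Every tube MPC that is robust to $\set W$ thus pays, in the long run, more than $48$ times the cost that BST with $k=1$ attains with probability $1-\delta$. This holds even if the tube MPC knows the matrices. The ratio $J_\infty/J_1$ is unbounded as $a\to1$ and $\beta\to0$. On the other hand $J_1>J_0$, so for small $\delta$, no $(\infty,\delta)$-safe learner has sublinear expected regret against the full-information optimum.

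\section{Conclusions}

We characterized, in the high-confidence limit, the optimal long-run cost of safe learning for constrained linear systems with bounded i.i.d.\ disturbances of unknown law. Safety for all time requires exactly the ability to absorb one disturbance from outside the true support. Each further power of the horizon in the confidence level requires one more. The lower bound holds even when the matrices are known, so learning them adds nothing to the leading term of the cost.

Several questions remain open. We have not determined the optimal cost for a fixed $\delta$, in the windows where $\delta$ is of order $T^{-k}$, or for exponentially small $\delta$. The gain over $J_\infty$ relies on independence, and it would be useful to know what replaces $J_k$ when outliers come in bursts. Finally, it would be valuable to identify classes of systems for which $J_1$ can be approached in time polynomial in the dimension.

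\end{document}
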